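# How Many Basis Elements Does Compositional Metric Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse compositional metric learning writes Mahalanobis metrics on $\mathbb R^D$ as nonnegative combinations of a shared set of rank-one elements. We ask how large this set must be to express metrics of condition number at most $\kappa$, and answer the question in the global, multi-task and local settings. A set that expresses all such metrics has minimal size $D^{5/2}S(\kappa)^{D/2}$, up to a factor $O(\log D)$, where $S(\kappa)$ is Specht's ratio. Earlier results give only $e^{\Theta(D)}$. For $T$ tasks, a set chosen with full knowledge of the metrics needs about $TD/2$ elements whenever $T$ is large and subexponential in $D$. The cost per task becomes $o(D)$ exactly when $T\ge S(\kappa)^{D/2-o(D)}$. For a Lipschitz metric tensor that depends on $m$ coordinates, the minimal size is $\Theta\big(D^2+D(D/\log D)^{m/2}\big)$.

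## 1 Introduction

Learning a Mahalanobis distance on $\mathbb R^D$ means estimating about $D^2/2$ parameters under a semidefinite constraint. Shi, Bellet and Sha (2014) avoid this constraint by fixing vectors $b_1,\dots,b_K$ and learning only the weights in

$$M=\sum_{i=1}^K w_i\,b_ib_i^\top,\qquad w\ge 0 .$$

In their framework, SCML, one basis set may serve a single metric, the metrics of several tasks, or a metric that varies across the feature space. Their analysis concerns the estimation error once the basis set is given.

This paper studies the complementary question: *how large must the basis set be for the desired metrics to be expressible at all?* One known metric needs only its $D$ eigenvectors. With signed weights, $D(D+1)/2$ elements would express every metric. The question therefore comes from combining the two defining features of SCML, nonnegative weights and shared elements.

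We give upper and lower bounds in all three settings. They agree up to a logarithm in the global setting, identify the leading constant and a sharp threshold in the multi-task setting, and agree up to a constant in the local setting. The multi-task and local lower bounds let the basis set depend on the target metrics, so they apply to every procedure for extracting it from data.

Section 2 formulates the problems and explains the main idea. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in Appendix A.

## 2 Proposed Approach

### 2.1 Main Idea

A *basis set* is a finite family $B=\{b_i\}_{i=1}^K$ of unit vectors in $\mathbb R^D$. It *generates* the matrices in $\operatorname{cone}(B)=\{\sum_i w_ib_ib_i^\top:w\ge0\}$. Fix $\kappa>1$. Up to scaling, the metrics of condition number at most $\kappa$ form the set

$$\mathcal M_\kappa=\{M: I\preceq M\preceq\kappa I\}.$$

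We measure the anisotropy of a positive definite matrix by the scale-invariant quantity

$$h(M)=\frac D2\log\frac{\operatorname{tr}M}{D}-\frac12\log\det M\ \ge 0 .$$

To see its role, scale $M\in\operatorname{cone}(B)$ to have trace $D$. Then $\sum_iw_i=D=\sum_iw_i\,b_i^\top M^{-1}b_i$, so some $b_i$ lies in the ellipsoid $\{b:b^\top M^{-1}b\le1\}$. By volume, this ellipsoid contains at most a fraction $e^{-h(M)}$ of the unit sphere. Averaging over rotations shows that generating all rotations of $M$ takes at least $e^{h(M)}$ elements.

The quantity $e^{2h(M)/D}$ is the ratio of the arithmetic and geometric means of the eigenvalues. Its best dimension-free bound on $\mathcal M_\kappa$ is the ratio of Specht (1960),

$$S=S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa},$$

which is strictly increasing in $\kappa$. For example, $S(10)\approx1.857$. With $D=100$ and $\kappa=10$, the volume argument already requires more than $10^{13}$ elements. We will show that $h$ also governs the upper bounds.

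### 2.2 The Three Settings

**Global metric learning.** Let $K_{\rm glob}$ be the smallest size of a basis set that generates all of $\mathcal M_\kappa$.

**Multi-task metric learning.** Let $K_{\rm mt}(T)$ be the smallest $K$ such that, for any $M_1,\dots,M_T\in\mathcal M_\kappa$, some basis set of size $K$ generates all of them.

**Local metric learning.** Consider metric tensors $\mathcal T:[0,1]^m\to\mathcal M_\kappa$ with $\|\mathcal T(z)-\mathcal T(z')\|_{\rm op}\le\|z-z'\|_2$. Here $z$ plays the role of the low-dimensional embedding in SCML-Local. Let $K_{\rm loc}(m)$ be the smallest $K$ such that, for any such tensor, some basis set of size $K$ generates all of its values.

## 3 Theoretical Analysis

Throughout, $\kappa$ and $m$ are fixed and $D$ is sufficiently large. The positive constants $c,C$ depend only on $\kappa$ and $m$, and may change from line to line.

**Theorem 1 (Global).**
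$$c\,D^{5/2}S^{D/2}\ \le\ K_{\rm glob}\ \le\ C\,D^{5/2}S^{D/2}\log D .$$
*Independent uniformly random directions achieve the upper bound with probability at least $1/2$.*

Thus no design can improve on random directions by more than a factor $O(\log D)$.

**Theorem 2 (Multi-task).**

*(a) For every $T$, $K_{\rm mt}(T)\le\lceil T/2\rceil D$. If $\log T=o(D)$, then $K_{\rm mt}(T)\ge(\frac12-o(1))\,TD$.*

*(b) If $\Delta=\log(S^{D/2}/T)$ is at least $\log D$, then*
$$\frac{c\,T\Delta}{\log(2+D/\Delta)}\ \le\ K_{\rm mt}(T)\ \le\ C\,T\Delta .$$

*(c) For a sequence $T=T(D)$, we have $K_{\rm mt}(T)=o(TD)$ if and only if $\liminf_{D\to\infty}T^{2/D}\ge S$.*

Treating the tasks separately costs $TD$ elements. In the worst case, sharing saves a factor of two, and saves nothing further while the number of tasks is subexponential. The cost remains of order $TD$ up to $T=S^{(1-\delta)D/2}$, for any fixed $\delta>0$. Larger savings therefore need a stronger notion of task relatedness than all metrics lying within a fixed factor of a common one, however close to 1 that factor is.

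**Theorem 3 (Local).** *For every fixed $m\ge1$,*
$$K_{\rm loc}(m)=\Theta\Big(D^2+D\,(D/\log D)^{m/2}\Big).$$

The weights here may be arbitrary functions of $z$. The lower bound therefore applies to the squared-affine weights of SCML-Local, while the upper bound makes no claim about that parameterization. From $m=3$ on, the required size grows faster than the dimension of the space of matrices.

Metric learning is usually judged by triplet comparisons, which do not need exact representation. Say that $B$ generates $M$ *with distortion $\alpha$* if $M\preceq M'\preceq\alpha M$ for some $M'\in\operatorname{cone}(B)$. Equivalently, some $M'\in\operatorname{cone}(B)$ correctly orders all triplets whose two squared $M$-distances differ by a factor greater than $\alpha$.

**Proposition 4 (Distortion).** *Fix $1\le\alpha<\kappa$. A basis set generates all of $\mathcal M_\kappa$ with distortion $\alpha$ if and only if it generates $\mathcal M_{\kappa/\alpha}$ exactly. With distortion $\alpha$ allowed, Theorems 1 and 2(b,c) hold with $S=S(\kappa/\alpha)$ and constants that also depend on $\alpha$.*

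In particular, a fixed basis set of subexponential size has worst-case distortion at least $\kappa-o(1)$. The Euclidean metric already achieves $\kappa$.

## 4 Related Work

**Global bounds.** Finiteness of $K_{\rm glob}$ goes back to Motzkin and Wasow (1953). Tropp (2015) gives an explicit generating set of bounded integer vectors, of size $e^{O(D\log D)}$. The closest result is that of Aubrun and Szarek (2017). They show that approximating the set of quantum states within a constant factor takes $e^{\Theta(D)}$ vertices, using random nets for the upper bound. Theorem 1 determines the base of the exponential and the polynomial factor for $\mathcal M_\kappa$. Fawzi (2018) proves lower bounds for the more permissive measure of extension complexity. Svegborn et al. (2026) obtain exponential bounds for the related problem of classically transmitting noisy quantum states.

**Multi-task bounds.** Batson et al. (2012) show that one generated metric can be approximated within a factor $1+\delta$ using $O(D/\delta^2)$ of the given elements. Skrzypczyk et al. (2019) study how many outcomes a common parent of several quantum measurements needs, which is a related sharing problem. We are not aware of an earlier version of Theorem 2.

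**Local bounds.** Decomposing a metric tensor into rank-one fields is a step in the embedding theorem of Nash (1954). Su and Zhang (2025) reduce the number of terms when a symmetrized gradient may be subtracted. We know of no earlier determination of the number of fixed directions needed for a Lipschitz tensor.

**Techniques.** Our upper bound combines random covering (Rogers, 1957) with exponential tilting (Bahadur and Ranga Rao, 1960). The idea of gaining a dimension factor over a volume bound by triangulating comes from Coxeter, Few and Rogers (1959). We also use Maurey's sampling argument (Pisier, 1981) and sign-pattern counting (Warren, 1968), which Alon et al. (2024) applied to triplet comparisons.

## 5 Conclusion

We have quantified the size of the basis set in the three settings of SCML. The results are worst-case statements. They are compatible with the small basis sets that work in the experiments of Shi et al. (2014), and show that conditioning and Lipschitz continuity alone cannot guarantee such small sets. Two gaps remain: the factor $\log D$ in Theorem 1, and the factor $\log(2+D/\Delta)$ in Theorem 2(b), which matters only when $\Delta=o(D)$.

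## Appendix A: Detailed Analysis

### A.1 Preliminaries

Put $\epsilon=\kappa-1$, $H=\frac D2\log S$ and $n=D(D+1)/2$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The unit sphere of $\mathbb R^k$ has a $\delta$-net of size at most $(1+2/\delta)^k$.

**Anisotropy.** The function $F(\theta)=\log(1+\epsilon\theta)-\theta\log\kappa$ attains its maximum $\log S$ at a point $\theta_*\in(0,1)$. By concavity, $\psi(\lambda)=\log\lambda-\frac{\lambda-1}{\epsilon}\log\kappa$ is nonnegative on $[1,\kappa]$ and positive inside. If $M\in\mathcal M_\kappa$ has eigenvalues $\lambda_j$ and trace $D(1+\epsilon\theta)$, then

$$h(M)=\frac D2F(\theta)-\frac12\sum_j\psi(\lambda_j)\le H-\frac12\sum_j\psi(\lambda_j).\tag{1}$$

**Extremal metrics.** Let $p=\lfloor\theta_*D\rfloor$, $q=D-p$, $\tau=\kappa p+q$ and $x_*=\kappa p/\tau$. For an orthogonal projection $P$ of rank $p$, the metric $M_P=I+\epsilon P$ satisfies $\operatorname{tr}M_P=\tau$ and $\operatorname{tr}(PM_P)=\tau x_*$.

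If either $P$ or the unit vector $b$ is uniformly random, then $x=b^\top Pb$ has the $\mathrm{Beta}(p/2,q/2)$ density $f$. Stirling's formula gives
$$f(x_*)\le C\sqrt D\,e^{-DF(p/D)/2}\le C\sqrt D\,e^{-H}.$$
The density is log-concave, and
$$\Lambda:=-(\log f)'(x_*)=\frac{q/2-1}{1-x_*}-\frac{p/2-1}{x_*}=\frac{\epsilon\tau}{2\kappa}+O(1)=\Theta(D).$$
Hence, for all $x\in(0,1)$ and all real $u$,

$$f(x)\le C\sqrt D\,e^{-H-\Lambda(x-x_*)},\qquad \Pr(x>x_*+u/\Lambda)\le Ce^{-H-u}.\tag{2}$$

**Lemma 5 (Maurey).** *If $M\in\mathcal M_\kappa\cap\operatorname{cone}(B)$ and $s\ge1$ is an integer, there are $\hat b_1,\dots,\hat b_s\in B\cup\{0\}$ such that $\hat M=\frac{\kappa D}{s}\sum_j\hat b_j\hat b_j^\top$ satisfies $\|M-\hat M\|_F^2\le\kappa^2D^2/s$.*

*Proof.* We have $\sum_iw_i=\operatorname{tr}M\le\kappa D$. Independently for each $j$, choose $b_i$ with probability $w_i/(\kappa D)$, and choose $0$ otherwise. Then $\mathbb E\hat M=M$ and the bound holds in expectation. ∎

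### A.2 Random Basis Sets

**Lemma 6.** *Let $\frac12I\preceq M\preceq(\kappa+1)I$, let $Y$ be symmetric with $\operatorname{tr}(YM)>0$, and let $g\sim N(0,I)$. Then*
$$\Pr(g^\top Yg>0)\ge\frac{c\,e^{-h(M)}}{\sqrt{1+h(M)}}.$$

*Proof.* First consider $Z=\sum_ja_jg_j^2$ with $\sum_ja_j=0$ and $\sigma^2=\sum_ja_j^2>0$. Then $\mathbb EZ=0$, $\mathbb EZ^2=2\sigma^2$ and $\mathbb EZ^4\le60\sigma^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge c\sigma$. By the Paley–Zygmund and Chebyshev inequalities, each of $[c\sigma,C\sigma]$ and $[-C\sigma,-c\sigma]$ has probability at least $c$.

The law of $Z$ is self-decomposable, since $Z$ is a linear combination of independent gamma variables. Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). The density of $Z$ is therefore at least $c/\sigma$ between the two intervals, so

$$\Pr(Z>0)\ge c,\qquad\Pr(0<Z<1)\ge c/(1+\sigma).\tag{3}$$

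If $\operatorname{tr}Y\ge0$, then either $Y$ is a positive multiple of $I$, or the lemma follows by applying (3) to the traceless part of $Y$.

Suppose $\operatorname{tr}Y<0$. Since $Y$ has a positive eigenvalue, $\operatorname{tr}\big(Y(I-tY)^{-1}\big)$ runs from a negative value to $+\infty$ for $t\in[0,1/\lambda_{\max}(Y))$. After rescaling $Y$, we may assume that $\Sigma=(I-Y)^{-1}\succ0$ and $\operatorname{tr}(Y\Sigma)=0$. Because $Y\Sigma=\Sigma-I$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $\Sigma$ sum to $D$.

Change measure to $N(0,\Sigma)$ and apply (3) with $a_j=\lambda_j-1$:
$$\Pr(g^\top Yg>0)=\sqrt{\det\Sigma}\ \mathbb E\big[e^{-Z/2}\mathbf 1_{Z>0}\big]\ge\frac{c\,e^{-h(\Sigma)}}{1+\sigma}.$$
The inequality $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$ gives $\sigma^2\le4\lambda_1h(\Sigma)$. Thus $1+\sigma\le3\sqrt{\lambda_1(1+h(\Sigma))}$.

Finally, scale $M$ to trace $D$, so that $M\preceq CI$. The eigenvalues $\nu_j$ of $\Sigma^{-1/2}M\Sigma^{-1/2}$ sum to $\operatorname{tr}((I-Y)M)<D$, and the smallest is at most $C/\lambda_1$. Therefore
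$$2h(M)-2h(\Sigma)=-\sum_j\log\nu_j\ge\sum_j(\nu_j-1-\log\nu_j)\ge\max\{0,\log\lambda_1-C\}.$$
So $h(\Sigma)\le h(M)$ and $e^{-h(\Sigma)}\ge c\sqrt{\lambda_1}\,e^{-h(M)}$. Substituting these bounds proves the lemma. ∎

**Proposition 7.** *Let $r\ge0$. With probability at least $1/2$, a family of $\lceil CD^2\log D\,\sqrt{1+r}\,e^r\rceil$ independent uniform directions generates every $M\in\mathcal M_\kappa$ with $h(M)\le r$.*

*Proof.* Put $\delta=1/(8(\kappa+1)D^{3/2})$. Let $\mathcal N$ be a $\delta$-net of the Frobenius unit sphere of symmetric matrices, with $\log|\mathcal N|\le CD^2\log D$. Let $\mu=c\,e^{-r}/\sqrt{1+r}$ for a small constant $c$. By a union bound, with probability at least $1/2$ the random family $B$ meets every set
$$\{b:b^\top(\tilde Y-\delta I)b>0\},\qquad\tilde Y\in\mathcal N,$$
whose spherical measure is at least $\mu$.

Suppose this happens, but some $M\in\mathcal M_\kappa$ with $h(M)\le r$ is not generated. Separation gives $Y$ with $\|Y\|_F=1$, $\operatorname{tr}(YM)>0$ and $b^\top Yb\le0$ on $B$. Take $\tilde Y\in\mathcal N$ within $\delta$ of $Y$, and set
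$$Y'=\tilde Y-\delta I,\qquad M'=M+Y/(2\sqrt D).$$
Then $Y-2\delta I\preceq Y'\preceq Y$ and $\frac12I\preceq M'\preceq(\kappa+1)I$, so
$$\operatorname{tr}(Y'M')\ge\frac1{2\sqrt D}-2\delta(\kappa+1)D>0.$$
On matrices $\succeq\frac12I$, the gradient of $h$ has operator norm at most 1. Since $\|M'-M\|_*\le\frac12$, we get $h(M')\le r+\frac12$. By Lemma 6, the set $\{b:b^\top Y'b>0\}$ has measure at least $\mu$. It therefore contains some $b\in B$, which contradicts $b^\top Y'b\le b^\top Yb\le0$. ∎

### A.3 Bound for Global Metric Learning

The upper bound in Theorem 1 follows from (1) and Proposition 7 with $r=H$. For the lower bound, we use the fact that the cheapest nonnegative representation of a Gaussian vector has well-spread coefficients.

**Lemma 8.** *Let $a_1,\dots,a_K$ positively span $\mathbb R^N$, with $\|a_i\|^2\le1/(2r_0)$. Let $G\sim N(0,I_N)$ and $y_i=\langle a_i,G\rangle$. One can choose a minimizer $t(z)$ of $\sum_it_i$, subject to $t\ge0$ and $\sum_it_ia_i=z$, so that*
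$$\Pr\Big(\sum_{i:\,y_i\ge1/2}t_i(G)^2>320N\Big)\le\frac1{10}+Ne^{-r_0/4}.$$

*Proof.* The origin is interior to $Q=\operatorname{conv}\{a_i\}$. Triangulate the boundary of $Q$ without new vertices, giving each vertex one label $i$. Let $t(z)$ be the coordinates of $z$ in a cone over a simplex that contains it, with all other coordinates zero. Then $\sum_it_i(z)$ is the gauge of $Q$ at $z$, so it is minimal. At most $N$ coordinates are nonzero.

If $t_i(z)>r$, then $z-ra_i$ lies in the same cone and $t_i(z-ra_i)>0$. If also $\langle a_i,z\rangle\ge\frac12$ and $0\le r\le r_0$, the Gaussian density $\varphi$ satisfies
$$\varphi(z)=\varphi(z-ra_i)\,e^{-r\langle a_i,z\rangle+r^2\|a_i\|^2/2}\le e^{-r/4}\varphi(z-ra_i).$$
Integrating and summing over $i$ gives
$$\sum_i\Pr\big(t_i(G)>r,\ y_i\ge\tfrac12\big)\le e^{-r/4}\sum_i\Pr(t_i(G)>0)\le Ne^{-r/4}.$$
Thus, outside an event of probability $Ne^{-r_0/4}$, every $t_i$ with $y_i\ge\frac12$ is at most $r_0$. Moreover,
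$$\mathbb E\sum_{i:\,y_i\ge1/2}\min(t_i,r_0)^2\le N\int_0^\infty2re^{-r/4}\,dr=32N.$$
Markov's inequality finishes the proof. ∎

*Proof of the lower bound in Theorem 1.* Let $B$ generate $\mathcal M_\kappa$. We may assume $K\le D^{5/2}e^H$. Apply a uniformly random rotation to $B$, which preserves the generating property. Write $b_i=(u_i,v_i)\in\mathbb R^p\times\mathbb R^q$ and $x_i=\|u_i\|^2$. Set
$$N=pq,\qquad\eta=D^{-1/2},\qquad\sigma^2=\frac{\eta\tau}{\epsilon N}=\Theta(\eta^3).$$
By (2), the event $\mathcal E$ that $x_i\le x_*+\eta/2$ for all $i$ has probability $1-o(1)$. On $\mathcal E$, define
$$\gamma_i=x_*+\eta-x_i\ge\eta/2,\qquad a_i=\frac{2\sigma}{\gamma_i}\,u_iv_i^\top\in\mathbb R^{p\times q}.$$
Then $\|a_i\|_F^2\le C\eta$.

*Step 1: the $a_i$ represent matrices cheaply.* Let $G\in\mathbb R^{p\times q}$ satisfy $\sigma\|G\|_{\rm op}\le\frac12$. Take a singular value decomposition $\sigma G=\sum_js_j\xi_j\xi_j'^\top$, and choose $\phi_j\in[0,\pi/4]$ with $\sin\phi_j\cos\phi_j=s_j$. Tilt the subspace $\mathbb R^p\times\{0\}$ by replacing each $(\xi_j,0)$ with $(\cos\phi_j\,\xi_j,\sin\phi_j\,\xi_j')$.

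The projection $P$ onto the tilted subspace has off-diagonal block $\sigma G$. Its upper-left block has trace $p-\zeta$, where
$$\zeta=\sum_j\sin^2\phi_j\le\sum_j(s_j^2+4s_j^4)\le\sigma^2\|G\|_F^2\big(1+4\sigma^2\|G\|_{\rm op}^2\big).$$
Write $M_P=\sum_iw_ib_ib_i^\top$ with $w\ge0$. Comparing blocks gives
$$\sum_iw_i=\tau,\qquad\sum_iw_ix_i=\tau x_*-\epsilon\zeta,\qquad\sum_iw_iu_iv_i^\top=\epsilon\sigma G.$$
The nonnegative numbers $t_i=w_i\gamma_i/(2\epsilon\sigma^2)$ therefore satisfy

$$\sum_it_ia_i=G,\qquad\sum_it_i=\frac N2+\frac{\zeta}{2\sigma^2}.\tag{4}$$

In particular, the $a_i$ positively span $\mathbb R^{p\times q}$.

*Step 2: many $a_i$ correlate with a Gaussian matrix.* Now let $G$ be standard Gaussian and independent of the rotation. With probability $1-o(1)$, we have $\|G\|_{\rm op}\le3\sqrt D$ and $\big|\|G\|_F^2-N\big|\le\eta N$. By (4), the minimizer in Lemma 8 then has $\sum_it_i(G)\le(1+C_1\eta)N$.

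Put $\vartheta=1-(C_1+2)\eta\ge\frac12$ and $y_i=\langle a_i,G\rangle$. Since $\sum_it_i(G)y_i=\|G\|_F^2$,
$$\sum_it_i(G)\,(y_i-\vartheta)_+\ge(1-\eta)N-\vartheta(1+C_1\eta)N\ge\eta N.$$
Apply Lemma 8 conditionally on the rotation, with $r_0=c\sqrt D$. By Cauchy–Schwarz, with probability at least $0.9-o(1)$ the event $\mathcal E$ holds and $\sum_i(y_i-\vartheta)_+^2\ge\eta^2N/320$. Hence

$$\sum_{i=1}^K\mathbb E\big[\mathbf 1_{\mathcal E}(y_i-\vartheta)_+^2\big]\ge c\,\eta^2N.\tag{5}$$

*Step 3: each element contributes little.* Fix $i$ and put $d=x_*-x_i$, so that $d\ge-\eta/2$ on $\mathcal E$. Given the rotation, $y_i$ is centered Gaussian with variance
$$\omega^2=\frac{V(d)}{(\eta+d)^2}\le C\eta,\qquad V(d)=4\sigma^2(x_*-d)(1-x_*+d).$$
Using $(\vartheta+u)^2\ge\vartheta^2+2\vartheta u$ in the Gaussian integral bounds the conditional expectation of $(y_i-\vartheta)_+^2$ by $C\omega^5e^{-\vartheta^2/(2\omega^2)}$. By (2), each summand in (5) is therefore at most
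$$C\eta^{5/2}\sqrt D\,e^{-H}\int_{-\eta/2}^{x_*}e^{\Phi(d)}\,\mathrm dd,\qquad\Phi(d)=\Lambda d-\frac{\vartheta^2(\eta+d)^2}{2V(d)}.$$
We have $V(0)=4\kappa\eta/(\epsilon\tau)=(2\eta/\Lambda)(1+O(1/D))$ and $V(d)\le V(0)(1+C|d|)$. Thus
$$\Phi(d)\le\Lambda\Big[d-\frac{(\eta+d)^2}{4\eta\,(1+C\eta+C|d|)}\Big].$$
For a sufficiently large constant $C_2$, this is at most $-c\Lambda d^2/\eta$ when $C_2\eta<d\le1$. When $d\le C_2\eta$, it is at most $C-\Lambda(d-\eta)^2/(4\eta)$, because $\Lambda\eta^2=O(1)$.

The integral is consequently $O(\sqrt{\eta/\Lambda})=O(\eta^{3/2})$, and each summand in (5) is at most $C\eta^3e^{-H}$. It follows that $K\ge cNe^H/\eta\ge cD^{5/2}S^{D/2}$. ∎

### A.4 Bounds for Multi-Task Metric Learning

*Proof of Theorem 2(a).* Two positive definite matrices can be written as $VV^\top$ and $VWV^\top$, with $W$ positive diagonal. The normalized columns of $V$ generate both. Pairing the tasks gives the upper bound.

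For the lower bound, let $K=K_{\rm mt}(T)\le TD$. Put $\delta=\sqrt{\log(TD+1)/D}=o(1)$ and $s=\lceil D/\delta^2\rceil$. Given $T$ metrics and a basis set of size $K$ that generates them, apply Lemma 5 to each metric. The nuclear-norm error is at most $\sqrt D\cdot\kappa D/\sqrt s\le\kappa\delta D$. Rounding the basis elements to a fixed $\delta$-net of the sphere adds at most $2\kappa\delta D$. So $\mathcal M_\kappa^T$ is covered by at most
$$(3/\delta)^{DK}(K+1)^{sT}$$
products of nuclear-norm balls of radius $3\kappa\delta D$.

Let $\omega$ be the mean of $\|\cdot\|_{\rm op}$ over the Frobenius unit sphere of symmetric matrices. The standard bound for Gaussian matrices gives $\omega\le C/\sqrt D$. Measure volume relative to the Frobenius unit ball. The nuclear unit ball has volume at most $\omega^n$, by Urysohn's inequality. The operator unit ball has volume at least $\omega^{-n}$, by polar integration and Jensen's inequality.

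Since $\mathcal M_\kappa$ is an operator-norm ball of radius $\epsilon/2$, each covering ball has at most $(C\delta)^n$ times its volume. Using $s\log(K+1)\le2D^2$, we obtain
$$DK\log(3/\delta)+2TD^2\ge Tn\log\frac1{C\delta}.$$
As $\delta\to0$, this gives $K\ge(\frac12-o(1))TD$. ∎

*Proof of Theorem 2(b), upper bound.* Let $c_0=\frac18\log\big(S(\kappa)/S(\sqrt\kappa)\big)>0$. If $\Delta\ge c_0D$, use part (a). Otherwise, put $k=\lceil8\Delta/\psi(\sqrt\kappa)\rceil$.

In each $M_t$, select $k$ eigenvalues greater than $\sqrt\kappa$, or all of them if there are fewer than $k$, and lower them to $\sqrt\kappa$. Call the result $R_t$. In the first case, (1) gives $h(R_t)\le H-4\Delta$. In the second case, $R_t\in\mathcal M_{\sqrt\kappa}$, so $h(R_t)\le\frac D2\log S(\sqrt\kappa)\le H-4\Delta$.

By Proposition 7, all the $R_t$ are generated by one set of size at most $CD^{5/2}\log D\cdot Te^{-3\Delta}\le CT$. Each $M_t-R_t$ is positive semidefinite of rank at most $k$, so it needs at most $k$ more elements. The total is at most $CT\Delta$. ∎

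*Proof of Theorem 2(b), lower bound.* Let $P_1,\dots,P_T$ be independent uniform projections of rank $p$, and put $\eta=\Delta/(2\Lambda)$. For a fixed unit vector $b$, let
$$U_t(b)=\Lambda\,(b^\top P_tb-x_*+2\eta)_+ .$$
By (2), $\Pr(U_t(b)>u)\le Ce^{-H+\Delta-u}=Ce^{-u}/T$ for $u\ge0$. Hence $\mathbb Ee^{U_t(b)/2}\le1+C/T$, and independence gives $\mathbb E\exp\big(\frac12\sum_tU_t(b)\big)\le C$.

By Markov's inequality and a union bound, we can fix the $P_t$ so that $\sum_tU_t(b)\le CD\log(2+D/\Delta)$ on an $(\eta/2)$-net of the sphere. The map $b\mapsto b^\top P_tb$ is 2-Lipschitz on the sphere. Thus every unit vector $b$ satisfies

$$\sum_t(b^\top P_tb-x_*+\eta)_+\le C\log(2+D/\Delta).\tag{6}$$

Now suppose $M_{P_t}=\sum_iw_{ti}b_ib_i^\top$ with $w_{ti}\ge0$ for all $t$. Then $w_{ti}\le\kappa$ and $\sum_iw_{ti}(b_i^\top P_tb_i-x_*+\eta)=\eta\tau$. Therefore

$$\sum_i(b_i^\top P_tb_i-x_*+\eta)_+\ge\eta\tau/\kappa\ge c\Delta.\tag{7}$$

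Summing (7) over $t$ and (6) over the basis set proves the bound. ∎

*Proof of Theorem 2(c).* If $\liminf T^{2/D}<S$, then $\Delta=\Omega(D)$ along a subsequence, and (b) gives $K_{\rm mt}(T)=\Omega(TD)$ there.

Otherwise $\max(\Delta,0)=o(D)$. When $\Delta\ge\log D$, part (b) gives $K_{\rm mt}(T)\le CT\Delta$. When $\Delta<\log D$, split the tasks into groups of size at most $\lfloor e^H/D\rfloor$, using as few groups as possible. Applying (b) at that group size gives $K_{\rm mt}(T)\le CT\log D$. Both bounds are $o(TD)$. ∎

### A.5 Bound for Local Metric Learning

*Proof of Theorem 3, upper bound.* Take a $\rho$-net $\{z_j\}$ of the cube, of size at most $(C/\rho)^m$. Include in $B$ an eigenbasis of each $\mathcal T(z_j)$. Every value of the tensor has the form
$$\mathcal T(z)=(\mathcal T(z_j)-I)+(I+E),\qquad\|E\|_{\rm op}\le\rho .$$
The first term is already generated, so it remains to generate $I+E$.

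For $m\le2$, take $\rho=D^{-1/2}$. Every row of $E$ has $\ell_1$ norm at most 1, so $I+E$ is diagonally dominant with nonnegative diagonal. Such a matrix is generated by the $D^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The total size is $O(D^2)$.

For $m\ge3$, take $\rho^2=\log D/(2D)$. The matrix $I+E$ is a multiple of an element of $\mathcal M_\kappa$. In terms of its eigenvalues $\lambda_j$,
$$h(I+E)\le\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le\frac{\rho^2D}2=\frac14\log D .$$
Proposition 7 generates all these matrices with $O(D^{9/4}\log^{3/2}D)$ elements. This is of lower order than $D(D/\log D)^{m/2}$, which bounds the cost of the eigenbases up to a constant. ∎

*Proof of Theorem 3, lower bound.* A tensor can follow a short polygonal path through $n$ linearly independent elements of $\mathcal M_\kappa$. Hence $K_{\rm loc}(m)\ge n\ge D^2/2$.

For the other term, put $\rho=A\sqrt{\log D/D}$, where $A\ge1$ is a constant chosen below. Take $T=\lfloor1/(2\rho)\rfloor^m$ points $z_t$ of the cube at pairwise distance at least $2\rho$. Let $\mathcal J$ be the set of symmetric $\pm1$ matrices of operator norm at most $3\sqrt D$. A random symmetric sign matrix has norm $(2+o(1))\sqrt D$ with probability $1-o(1)$ (Füredi and Komlós, 1981), so $|\mathcal J|\ge2^{n-1}$.

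For $J_1,\dots,J_T\in\mathcal J$ and $\bar\kappa=(1+\kappa)/2$, define
$$\mathcal T(z)=\bar\kappa I+\sum_t(\rho-\|z-z_t\|_2)_+\,\frac{J_t}{3\sqrt D}.$$
The bumps are nonzero on disjoint sets. So $\mathcal T$ is 1-Lipschitz, and it takes values in $\mathcal M_\kappa$ for large $D$.

We show that $K=K_{\rm loc}(m)\ge cTD$, and may assume $K\le TD/2$. Take a basis set of size $K$ for $\mathcal T$, and apply Lemma 5 to each $\mathcal T(z_t)$ with $s=\lceil180\kappa^2D/\rho^2\rceil$. The entries of $\mathcal T(z_t)-\bar\kappa I$ have magnitude $\rho/(3\sqrt D)$. So the signs of $\hat M_t-\bar\kappa I$ differ from $J_t$ in at most $9\kappa^2D^3/(s\rho^2)\le n/10$ of the $n$ upper-triangular positions.

There are at most $(K+1)^{sT}$ choices of sampled indices. For each choice, these $Tn$ entries are polynomials of degree at most 2 in the $KD$ coordinates of the basis set. We use Warren's bound in the form given by Goldberg and Jerrum (1995): if $\ell\ge v$, then $\ell$ polynomials of degree at most $d$ in $v$ real variables take at most $(8ed\ell/v)^v$ sign vectors in $\{-1,0,1\}^\ell$.

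Replace zero signs by $+1$, which creates no new disagreements. A Hamming ball of radius $n/10$ in $\{\pm1\}^n$ has at most $2^{0.47n}$ points. With $\nu=KD/(Tn)\le1$, counting the tuples $(J_t)$ gives
$$2^{T(n-1)}\le(K+1)^{sT}\,(16e/\nu)^{\nu Tn}\,2^{0.47Tn}.$$
Since $K+1\le D^{m+1}$, we have $s\log_2(K+1)\le CD^2/A^2$. Choose $A$ so that this is at most $n/10$. Then $\nu\log_2(16e/\nu)\ge0.4$, so $\nu\ge c$. Therefore $K\ge cTD\ge cD(D/\log D)^{m/2}$. ∎

### A.6 Approximate Representation

*Proof of Proposition 4.* Given $M\in\mathcal M_\kappa$, raise all its eigenvalues below $\alpha$ to $\alpha$. The result $M'$ lies in $\alpha\mathcal M_{\kappa/\alpha}$ and satisfies $M\preceq M'\preceq\alpha M$. This proves one implication and transfers all the upper bounds.

Conversely, suppose $B$ generates $\mathcal M_\kappa$ with distortion $\alpha$. Let $Y$ be symmetric with $b^\top Yb\le0$ on $B$. Write $Y=Y_+-Y_-$ for its positive and negative parts, and let $P$ project onto the range of $Y_+$. Take $M'\in\operatorname{cone}(B)$ with $I+\epsilon P\preceq M'\preceq\alpha(I+\epsilon P)$. Then
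$$0\ge\operatorname{tr}(YM')\ge\kappa\operatorname{tr}Y_+-\alpha\operatorname{tr}Y_- .$$
It follows that $\operatorname{tr}(YR)\le0$ for every $R\in\mathcal M_{\kappa/\alpha}$. By separation, $\mathcal M_{\kappa/\alpha}\subseteq\operatorname{cone}(B)$. This proves the equivalence and transfers Theorem 1.

For the lower bound in Theorem 2(b), define $p,q,x_*,\Lambda$ and the projections $P_t$ using $\kappa/\alpha$ in place of $\kappa$, so that (6) holds. Take the targets to be $I+(\kappa-1)P_t$. Any approximation $M_t'$ with distortion $\alpha$ satisfies $\operatorname{tr}(P_tM_t')\ge\kappa p$ and $\operatorname{tr}((I-P_t)M_t')\le\alpha q$. Hence $\operatorname{tr}(P_tM_t')\ge x_*\operatorname{tr}M_t'$. Its trace is at least $D$ and its weights are at most $\alpha\kappa$, so the left side of (7) is at least $\eta D/(\alpha\kappa)\ge c\Delta$. Parts (b) and (c) now follow as before. ∎
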